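\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{A Sharp Worst-Case Threshold for Invariant Equilibria of Large Player Games on Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Users with finite buffers and finite-state Markov fading transmit to one receiver, which treats interference as noise. Each user maximizes its own throughput over stationary policies, under average power and queue constraints. For finitely many user types, Narayanan and Theagarajan showed that certain locally computable ``invariant'' policies form a Nash equilibrium once the number of users passes an unspecified threshold. We allow all users to be different and determine the worst-case threshold. Suppose that received powers are at most $b$, that each user has at most $2r+1$ positive received power levels, and that its invariant policies are exactly its optimal policies against every constant noise level above $\sigma$. Call the sum of the users' largest mean received powers the load. The Nash equilibria are then exactly the profiles of invariant policies, as soon as the load exceeds both $\sigma+\zeta_r\sqrt{b\sigma}+22rb$ and an explicit quantity independent of $\sigma$. Here $\zeta_r$ is the largest zero of the $r$th probabilists' Hermite polynomial. For fixed $r$, $b$ and receiver noise, this bound is optimal in the worst case up to an additive constant as $\sigma\to\infty$. Without a common bound $\sigma$, an invariant equilibrium need not exist. We also show that a user with $K$ positive channel gains finds its invariant policies with $K+1$ linear programs, whatever its number of power levels.
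\end{abstract}

\section{Introduction}

Transmitters that share a wireless uplink usually see their own channel and their own backlog, and little else. When each of them adapts its power to this local information in its own interest, the operating point of the network is the equilibrium of a game. A designer then needs to know whether this point is unique, whether a user can compute it alone, and whether it moves when users join or leave.

Lai and El Gamal \cite{Lai} studied the power allocation game on the fading multiple access channel with full channel information. Altman et al.\ \cite{Globe,Altman} treated local information with power and buffer constraints, and proved that stationary equilibria exist. Narayanan and Sharma \cite{NS} used a potential function to compute them. More recently, Etesami \cite{Etesami} and Qin and Etesami \cite{Qin} gave learning algorithms for approximate equilibria of stochastic games with independent chains. For large populations, mean field theory \cite{LL,HMC} replaces the opponents by their average, which typically gives an approximate equilibrium of the finite game.

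The closest work to ours is that of Narayanan and Theagarajan \cite{NT}, where the equilibria are exact. They consider infinitely invariant Nash equilibria (IINE), which are policies that stay in equilibrium in every sufficiently large set of users. The notion comes from earlier work on saturated users, reference [9] of \cite{NT}. Their main result \cite[Theorem 7]{NT} assumes finitely many user types. It identifies the IINE policies as those which lexicographically maximize the alternating moments of the received power. They compute these policies by $M$ linear programs, where $M$ is the number of received power levels \cite[Theorem 8]{NT}. The abstracts of \cite{NT} and of its later workshop version \cite{NT2} also announce that all equilibria of a large game give the same throughput. The corresponding theorem in \cite{NT}, Theorem 9, compares IINE policies only. Our comparisons below are with the statements in \cite{NT}.

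However, a user can rely on an invariant policy only if it knows that the threshold has been passed, and \cite{NT} gives no value for the threshold. Its proof is an asymptotic expansion, carried out separately for each type and each competing policy. We strengthen the result as follows, assuming throughout a common bound on the received powers.
\begin{itemize}
\item We give an explicit threshold for users that may all be different. It depends on a user through its number of levels and its \emph{critical noise level}, which is defined by a single user problem. Above the threshold there are no other equilibria, and best response iteration reaches an equilibrium in four rounds (Theorems \ref{thm:main} and \ref{thm:iine}).
\item We show that the first and second order terms of the threshold are optimal in the worst case, including their constants. We also show that an IINE may fail to exist when the critical noise levels are unbounded (Theorem \ref{thm:sharp}).
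\item We reduce the number of linear programs from $M$ to $\min\{M-1,K+1\}$, where $K$ is the number of positive channel gains. For this sequence of programs, $K+1$ is within two of the best possible (Theorem \ref{thm:lp}).
\end{itemize}

The main step replaces the random interference, with no error, by a few constant noise levels close to its mean. We use three classical tools for this. The first is the Markov--Krein theory of principal representations \cite{KS}. The second is Gauss quadrature for rational functions \cite{Gautschi}. The third is the Hoeffding decomposition \cite{Hoeffding,ES}, combined with a tridiagonal matrix comparison of the kind used for zeros of Krawtchouk polynomials \cite{Lev}. The critical noise level plays the role of the critical discount factor in Blackwell optimality \cite{Blackwell}.

{\em Notations:} The subscript $-i$ refers to all users other than $i$, and $\E_{z}$ is expectation under the policy $z$. For a nonnegative vector $A$, $|A|$ is the sum of its entries. The Hermite polynomials are defined by $H_0=1$, $H_1=y$ and $H_{k+1}=yH_k-kH_{k-1}$. They are orthogonal for the standard normal law. The largest zero of $H_r$ is $\zeta_r$, so that $\zeta_1=0$, $\zeta_2=1$ and $\zeta_3=\sqrt3$. By the recurrence, $\zeta_r$ is the largest eigenvalue of the symmetric tridiagonal $r\times r$ matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{r-1}$. In particular $\zeta_r\le2\sqrt r$.

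\section{System model}

The model is that of \cite{NT}. Time is slotted, and a finite set $\cN$ of users transmits to one receiver with noise variance $N_0>0$. The channel gain $h_i\ge0$ of user $i$ is an irreducible aperiodic Markov chain on a finite set. Its queue length is $q_i\in\{0,\dots,Q_i\}$, and its packet arrivals $w_i$ are i.i.d.\ over slots. All channel and arrival processes are independent.

In each slot the user observes $(h_i,q_i)$. It picks an admission variable $c_i\in\{0,1\}$ and a power $p_i\ge0$ from a finite set containing $0$. With a prime marking the next slot,
\begin{equation}\label{eq:queue}
q_i'=\min\big([q_i+c_iw_i-1_{\{p_i>0\}}]^+,\,Q_i\big).
\end{equation}
The received power of user $i$, and the noise plus interference that it faces, are
\[
X_i=h_ip_i1_{\{q_i>0\}},\qquad W_i=N_0+\sum_{j\ne i}X_j .
\]
Its reward in the slot is $\log_2(1+X_i/W_i)$.

Throughout the paper, $b>0$ is a constant such that $h_ip_i\le b$ for all users, gains and powers. All other user parameters may vary from user to user. Let $K_i\ge1$ be the number of positive gains of user $i$, and let $M_i$ be the number of distinct values of $h_ip_i$, including $0$. We put
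\[
n_i=\min\{M_i-1,\;2K_i+2\}.
\]

\section{Problem Formulation}

As in \cite{NT}, a stationary policy is identified with its occupation measure. The set $\cZ_i$ of feasible policies consists of the laws $z_i$ of $(h_i,q_i,c_i,p_i)$ under which $(h_i',q_i')$ has the same law as $(h_i,q_i)$, and
\[
\E_{z_i}p_i\le\overline P_i,\qquad \E_{z_i}q_i\le\overline Q_i .
\]
Here $\overline P_i,\overline Q_i\ge0$ are given. The set $\cZ_i$ is a nonempty polytope. The laws of $X_i$ under feasible policies form a second polytope $\cL_i$.

Users randomize independently, and the throughput of user $i$ is
\[
T_i(z)=\E_z\log_2(1+X_i/W_i).
\]
It depends on $z$ only through the laws of the $X_j$. We write $\cB_i(z_{-i})$ for the set of maximizers of $T_i(\cdot,z_{-i})$ over $\cZ_i$, and $\Gamma_\cN$ for the game.

\begin{defn}[Equilibria]
A profile $z$ is a Nash equilibrium (NE) of $\Gamma_\cN$ if $z_i\in\cB_i(z_{-i})$ for all $i\in\cN$. For an infinite population, a sequence $(z_i)_{i\ge1}$ is an IINE \cite{NT} if there is an $N^*$ such that $(z_i)_{i\in\cN}$ is a NE of $\Gamma_\cN$ for every finite set $\cN$ of at least $N^*$ users.
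\end{defn}

The sensitive sets of \cite{NT} are $\cS_i^0=\cZ_i$ and
\[
\cS_i^k=\arg\max\big\{(-1)^{k+1}\E_{z_i}X_i^k:\ z_i\in\cS_i^{k-1}\big\},\qquad \cS_i=\bigcap_{k\ge1}\cS_i^k .
\]
(The factor $1_{\{q_i>0\}}$ is missing from the displayed definition in \cite{NT}, but is present in the proof there.) A law on a finite set is determined by finitely many moments. Hence $\cS_i$ consists of all feasible policies that give $X_i$ one particular law $\nu_i^*$. This law is reached by passing repeatedly to faces, so it is a vertex of $\cL_i$. We call the members of $\cS_i$ the \emph{invariant policies}.

\begin{defn}[Load and critical noise level]
Let $m_i=\max_{z_i\in\cZ_i}\E_{z_i}X_i$, which is the mean of $\nu_i^*$. The \emph{load} of $\Gamma_\cN$ is $\Lambda=\sum_{i\in\cN}m_i$. For $s>0$, let $\cO_i(s)$ be the set of maximizers of $\E_{z_i}\ln(1+X_i/s)$ over $\cZ_i$. The \emph{critical noise level} of user $i$ is
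\[
\sigma_i=\inf\{s_0\ge0:\ \cO_i(s)=\cS_i\text{ for all }s>s_0\}.
\]
\end{defn}

Both $m_i$ and $\sigma_i$ depend on user $i$ alone, and $\sigma_i$ is always finite. To see this, let $\nu\ne\nu_i^*$ be a vertex of $\cL_i$. Let $k$ be the first order at which the moments of the two laws differ, and let $b^k\gamma(\nu)$ be the absolute value of that difference. Moments of order $j$ differ by at most $b^j$. So for $s>b$ the logarithmic series gives
\[
\int\ln(1+x/s)\,d(\nu_i^*-\nu)\ \ge\ \frac1k\Big(\frac bs\Big)^k\Big(\gamma(\nu)-\frac b{s-b}\Big).
\]
Thus $\sigma_i\le b+b/\min_\nu\gamma(\nu)$. If there is no other vertex, then $\sigma_i=0$.

\section{Reduction of best responses to constant noise}

The number $\sigma_i$ describes constant noise, whereas $W_i$ is random and may fall below $\sigma_i$ however many users there are. The advantage of $\nu_i^*$ above $\sigma_i$ can also be arbitrarily small, so an approximation of the throughput does not identify the best response. The next theorem gives an identity instead. For an integer $r\ge1$, define
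\[
\mu_r=128\,rb\,\ln(3+48rb/N_0).
\]

\begin{thm}[Exact reduction]\label{thm:quad}
Let $W=N_0+\sum_jX_j$ be a finite sum, where the $X_j$ are independent and take finitely many values in $[0,b]$. Suppose that $\mu=\sum_j\E X_j\ge\mu_r$. Let $0<x_1<\dots<x_n\le b$ with $n\le2r+1$. Then there are an integer $1\le r'\le r$, a number $a_0\ge0$, and positive numbers $a_k,s_k$ $(1\le k\le r')$ such that
\begin{equation}\label{eq:quad}
\E\ln(1+x/W)=a_0x+\sum_{k=1}^{r'}a_k\ln(1+x/s_k)\qquad\text{for }x\in\{0,x_1,\dots,x_n\},
\end{equation}
and
\begin{equation}\label{eq:nodes}
|s_k-N_0-\mu|\le\zeta_r\sqrt{b\mu}+9rb\qquad\text{for all }k.
\end{equation}
If $n\le2r$, one can take $a_0=0$.
\end{thm}

The proof is in Appendix \ref{app:quad}. The window \eqref{eq:nodes} does not depend on the spacing of the $x_j$, and it depends on the interferers only through $\mu$ and $b$. This is why the users need not fall into types.

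\section{Games with large number of users}

Define
\[
L_r=(1+b/N_0)(\mu_r+3b),\qquad \Delta_r(\Lambda)=\zeta_r\sqrt{b\Lambda}+12rb .
\]
A \emph{best response sequence} is a sequence of feasible profiles with $z_j(k+1)\in\cB_j(z_{-j}(k))$ for all users $j$ and all $k\ge0$, as in \cite[Algorithm 1]{NT}. Our main theorem follows.

\begin{thm}[Explicit threshold and uniqueness]\label{thm:main}
Let $r\ge1$, and let $\Gamma_\cN$ have load $\Lambda\ge L_r$.
\begin{enumerate}
\item If user $i$ satisfies
\begin{equation}\label{eq:cond}
n_i\le2r+1\qquad\text{and}\qquad\sigma_i<N_0+\Lambda-\Delta_r(\Lambda),
\end{equation}
then its policy belongs to $\cS_i$ in every NE.
\item If all users satisfy \eqref{eq:cond}, then the set of NE is exactly $\prod_{i\in\cN}\cS_i$, and each user has the same throughput at all NE. Moreover, $z(4)$ is a NE for every best response sequence.
\item Suppose that $n_i\le2r$, and that all policies in $\cO_i(s)$ give $X_i$ one and the same law for all $s$ with $|s-N_0-\Lambda|\le\Delta_r(\Lambda)$. Then $X_i$ has this law in every NE.
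\end{enumerate}
\end{thm}

Parts 1 and 3 ask nothing of the other users beyond the peak bound $b$ and the total load. Part 3 also applies below the threshold. Under its hypotheses, the single linear program $\cO_i(N_0+\Lambda)$ gives the exact equilibrium law of user $i$. For infinite populations we obtain the following.

\begin{thm}[IINE without user types]\label{thm:iine}
Consider users $i=1,2,\dots$
\begin{enumerate}
\item If $\sum_im_i=\infty$, then every IINE belongs to $\prod_i\cS_i$.
\item Suppose that $n_i\le2r+1$ and $\sigma_i\le\sigma$ for all $i$. Then the set of NE of $\Gamma_\cN$ is $\prod_{i\in\cN}\cS_i$ whenever its load satisfies
\begin{equation}\label{eq:load}
\Lambda\ \ge\ \max\big\{L_r,\ \sigma+\zeta_r\sqrt{b\sigma}+22rb\big\}.
\end{equation}
If also $m_i\ge m>0$ for all $i$, then the IINE are exactly the members of $\prod_i\cS_i$, and one can take
\[
N^*=\Big\lceil\tfrac1m\max\big\{L_r,\ \sigma+\zeta_r\sqrt{b\sigma}+22rb\big\}\Big\rceil .
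\]
\end{enumerate}
\end{thm}

Both theorems are proved in Appendix \ref{app:main}. Suppose that there are finitely many types, each with $m_i>0$, where a type includes the channel statistics. Then suitable $b$, $r$, $\sigma$ and $m$ exist automatically. Hence Theorem \ref{thm:iine} contains \cite[Theorem 7]{NT}.

We next show that \eqref{eq:load} cannot be improved by more than an additive constant. Consider all games in which every user has $n_i\le2r+1$ and $\sigma_i\le\sigma$, but the set of NE differs from $\prod_i\cS_i$. Let $\Lambda_r^*(\sigma)$ be the supremum of their loads.

\begin{thm}[Sharpness]\label{thm:sharp}
Fix $r\ge1$, $b$ and $N_0$.
\begin{enumerate}
\item There is a constant $C$ with the following property. For all sufficiently large $\sigma$ and all $m\in(0,b/12]$, there is a game with at least
\[
\big(\sigma+\zeta_r\sqrt{(b-m)\sigma}-C\big)/m
\]
users in which no member of $\prod_i\cS_i$ is a NE. The users are of two types, and all have $n_i\le2r+1$, $\sigma_i\le\sigma$ and $m_i\ge m$.
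\item As $\sigma\to\infty$,
\[
\Lambda_r^*(\sigma)=\sigma+\zeta_r\sqrt{b\sigma}+O(1).
\]
\item There is an infinite population, with $n_i\le3$ and $m_i\ge b/12$ for all $i$, that has no IINE.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:sharp}. By part 3, the common bound on the $\sigma_i$ cannot be deleted from Theorem \ref{thm:iine}.

The last theorem concerns the cost of finding an invariant policy. The number $M_i-1$ can be as large as $K_i$ times the number of positive power levels, but the power levels turn out not to matter.

\begin{thm}[Number of linear programs]\label{thm:lp}
For every user, $\cS_i=\cS_i^{d}$ with $d=\min\{M_i-1,K_i+1\}$. For every $K\ge3$, there is a user with $K_i=K$ and $\cS_i^{K-2}\ne\cS_i$.
\end{thm}

The proof is in Appendix \ref{app:lp}.

\section{Numerical Example}

We evaluate the bounds in a case that can be solved by hand. There are $N$ identical users, and $N_0=1$. The gains are i.i.d.\ and uniform on $\{h,1\}$, where $0<h<1$. The powers are $\{0,1,2\}$ and $\overline P_i=1$. One packet arrives in every slot and $Q_i=\overline Q_i=1$, so a user can keep its buffer full.

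Against constant noise $s$, the power budget pays for two of the four unit increments of power. Their values are proportional to
\[
\ln\Big(1+\frac1s\Big),\quad\ln\Big(1+\frac1{s+1}\Big),\quad\ln\Big(1+\frac hs\Big),\quad\ln\Big(1+\frac h{s+h}\Big).
\]
The first is the largest and the last is the smallest. The second exceeds the third exactly when $s>h/(1-h)$. Thus $\sigma_i=h/(1-h)$. Above this level the user spends power $2$ on the better gain only, and below it the user always spends power $1$.

Here $b=2$, $n_i\le4$ and $\Lambda=N$. With $r=2$ we get $L_2<8200$ and $\Delta_2(N)=\sqrt{2N}+48$. Choose $h$ so that $\sigma_i=10^5$. By part 2 of Theorem \ref{thm:main}, the invariant profiles are the only equilibria for $N\ge100{,}500$. By part 3, they are not equilibria for $8200\le N\le99{,}500$. So the threshold of this instance is located to within about half a percent.

\section{Conclusions}

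For users with bounded received power and a bounded number of levels, invariance of the equilibrium is controlled by the load and by the critical noise levels of the individual users. If these levels are at most $\sigma$, the worst-case load threshold is $\sigma+\zeta_r\sqrt{b\sigma}+O(1)$. Beyond it, the invariant profiles are the only stationary equilibria. The sharpness is a worst-case statement, and a particular game may become invariant much earlier. We have not optimized the constants in $L_r$, and our bounds do not explain the very small thresholds seen in the simulations of \cite{NT}.

\appendices

\section{Proof of Theorem \ref{thm:quad}}\label{app:quad}

Continuous functions $v_1,\dots,v_n$ on $[0,B]$ form a Chebyshev system if $\det[v_j(\tau_k)]\ne0$ for all distinct $\tau_1,\dots,\tau_n\in[0,B]$. We use the following classical result.

\begin{thm}[{Principal representation \cite[Ch.~II, Secs.~2--3]{KS}}]\label{thm:KS}
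Let $v_1,\dots,v_n$ be a Chebyshev system on $[0,B]$. Let $\rho$ be a positive measure carried by finitely many points of $(0,B)$. Then there is a positive measure with the same integrals of $v_1,\dots,v_n$ that is carried by at most $\lfloor n/2\rfloor$ points of $(0,B)$ together with, only if $n$ is odd, the point $0$.
\end{thm}

If $\rho$ has at most $\lfloor n/2\rfloor$ atoms, this measure is $\rho$ itself. Otherwise the moment vector of $\rho$ is interior to the moment cone, and the measure is its lower principal representation. The two lemmas that we need are stated after the main argument.

\begin{IEEEproof}[Proof of Theorem \ref{thm:quad}]
If $n<2r$, add points so that $n=2r$. Thus $n\in\{2r,2r+1\}$. On $[0,2/N_0]$ define
\begin{equation}\label{eq:v}
v_j(\tau)=\int_0^{x_j}\frac{d\xi}{1+\xi\tau},
\end{equation}
so that $v_j(\tau)=\ln(1+x_j\tau)/\tau$ for $\tau>0$ and $v_j(0)=x_j$. Put $x_0=0$. Subtracting consecutive rows shows that $\det[v_j(\tau_k)]$ is the integral, over $\xi_j\in(x_{j-1},x_j)$, of the Cauchy determinant
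\[
\det\Big[\frac1{1+\xi_j\tau_k}\Big]=\frac{\prod_{j<k}(\xi_k-\xi_j)(\tau_j-\tau_k)}{\prod_{j,k}(1+\xi_j\tau_k)} .
\]
For distinct $\tau_k$, the integrand has a constant nonzero sign. So the $v_j$ form a Chebyshev system.

Let $\rho$ have mass $\Pr(W=s)/s$ at $1/s$, for each value $s$ of $W$. Then $\int v_j\,d\rho=\E\ln(1+x_j/W)$. Theorem \ref{thm:KS} now gives \eqref{eq:quad} with distinct $s_k$. An atom at $1/s_k$ contributes a positive multiple of $\ln(1+x/s_k)$. An atom at $0$ contributes $a_0x$, and there is none if $n=2r$. The left side of \eqref{eq:quad} is strictly concave in $x$, so it cannot agree with a linear function at three points. Hence $r'\ge1$.

It remains to locate the $s_k$. By Rolle's theorem, the derivatives in $x$ of the two sides of \eqref{eq:quad} agree at points $\xi_j\in(x_{j-1},x_j)$:
\begin{equation}\label{eq:rolle}
\E\frac1{W+\xi_j}=a_0+\sum_k\frac{a_k}{s_k+\xi_j},\qquad1\le j\le n .
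\end{equation}
Let $\omega(s)=\prod_j(s+\xi_j)^{-1}$, and let $P$ be a polynomial of degree at most $2r-1$. Partial fractions give $P(s)\omega(s)=\sum_j\alpha_j/(s+\xi_j)$. If $n=2r+1$, then $P\omega=O(s^{-2})$ at infinity, so $\sum_j\alpha_j=0$. Thus $a_0\sum_j\alpha_j=0$ for both values of $n$, and \eqref{eq:rolle} yields
\[
\E[P(W)\omega(W)]=\sum_ka_kP(s_k)\omega(s_k).
\]
Fix $k$ and let $f(s)=\prod_{l\ne k}(s-s_l)$, which has degree at most $r-1$. Taking $P=f^2$ and then $P=sf^2$, we find that $\E[f(W)^2\omega(W)]>0$ and
\[
s_k=\frac{\E[Wf(W)^2\omega(W)]}{\E[f(W)^2\omega(W)]} .
\]
Lemma \ref{lem:weight} gives \eqref{eq:nodes}.
\end{IEEEproof}

\begin{lemma}\label{lem:hermite}
Let $S=\sum_jX_j$ be a finite sum of independent variables with values in $[0,b]$, and let $\mu=\E S$. If $f$ is a polynomial in $S$ of degree at most $r-1$, then
\[
\big|\E[(S-\mu)f^2]\big|\le\big(\zeta_r\sqrt{b\mu}+(r-1)b\big)\,\E f^2 .
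\]
\end{lemma}

\begin{IEEEproof}
Let $E_j$ denote integration over $X_j$, let $D_j=I-E_j$, and let $\|\cdot\|$ be the $L^2$ norm. The operators $\prod_{j\in A}D_j\prod_{j\notin A}E_j$ are mutually orthogonal projections whose sum is the identity. Let $f_k$ be the sum of the components of $f$ over the sets $A$ of size $k$. We call it the part of order $k$. Each monomial of $f$ involves at most $r-1$ variables, so $f=f_0+\dots+f_{r-1}$. Also $\sum_j\|D_jf_k\|^2=k\|f_k\|^2$.

Put $Y_j=X_j-\E X_j$. Then $|Y_j|\le b$ and $\sum_j\|Y_j\|^2\le b\mu$. Since $E_jf$ does not depend on $X_j$,
\[
\E[Y_jf^2]=2\,\E[Y_j(E_jf)(D_jf)]+\E[Y_j(D_jf)^2].
\]
The sum over $j$ of the last term has absolute value at most $b\sum_kk\|f_k\|^2\le(r-1)b\|f\|^2$.

The function $Y_jE_jf_{k-1}$ is purely of order $k$, and its norm is at most $\|Y_j\|\,\|f_{k-1}\|$. By orthogonality and the Cauchy--Schwarz inequality, the sum over $j$ of the first term has absolute value at most
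\[
2\sum_{k=1}^{r-1}\|f_{k-1}\|\sum_j\|Y_j\|\,\|D_jf_k\|\ \le\ \sqrt{b\mu}\cdot2\sum_{k=1}^{r-1}\sqrt k\,\|f_{k-1}\|\,\|f_k\|\ \le\ \zeta_r\sqrt{b\mu}\,\|f\|^2 .
\]
The last step uses the description of $\zeta_r$ as the largest eigenvalue of a tridiagonal matrix.
\end{IEEEproof}

\begin{lemma}\label{lem:weight}
Let $W$ and $\mu\ge\mu_r$ be as in Theorem \ref{thm:quad}. Let $\omega(s)=\prod_{j=1}^n(s+\xi_j)^{-1}$, where $2\le n\le2r+1$ and all $\xi_j\ge0$. Let $f$ be a polynomial of degree at most $r-1$ with $\E f(W)^2>0$. Then
\[
\left|\frac{\E[Wf(W)^2\omega(W)]}{\E[f(W)^2\omega(W)]}-N_0-\mu\right|\le\zeta_r\sqrt{b\mu}+9rb .
\]
\end{lemma}

\begin{IEEEproof}
We write the weight $\omega$ as a mixture of exponentials, because exponential weights preserve independence. Multiplying the identities $(s+\xi_j)^{-1}=\int_0^\infty e^{-t(s+\xi_j)}dt$ gives
\[
\omega(s)=\int_0^\infty e^{-ts}\,t^{n-1}\kappa(t)\,dt .
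\]
Here $\kappa(t)$ is the integral of $\exp(-t\sum_j\alpha_j\xi_j)$ over $\alpha$ in the unit simplex, so $\kappa$ is positive and nonincreasing. Define
\[
Z(t)=\E[f(W)^2e^{-tW}],\qquad g(t)=-\frac{Z'(t)}{Z(t)}\ge N_0,\qquad\psi(t)=\frac{\kappa(t)Z(t)}{\E[f(W)^2\omega(W)]} .
\]
Then $t^{n-1}\psi(t)$ is a probability density on $(0,\infty)$. If $U$ has this density, the ratio in the lemma equals $\E g(U)$.

Under the probability law with density proportional to $e^{-tW}$, the $X_j$ are still independent. Their total mean $\mu(t)$ is nonincreasing in $t$, since its derivative is minus a variance. Also $\E[X_je^{-tX_j}]/\E e^{-tX_j}\ge e^{-tb}\E X_j$. Together with Lemma \ref{lem:hermite}, applied under this law, we get
\begin{equation}\label{eq:tilt}
0\le\mu-\mu(t)\le\mu bt,\qquad|g(t)-N_0-\mu(t)|\le\zeta_r\sqrt{b\mu}+(r-1)b .
\end{equation}
Since $3n+r-1\le9r$, it suffices to prove that $\mu\,\E U\le3n$.

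Let $t_1=1/(8b)$. As $\mu\ge128rb$ and $\zeta_r\le2\sqrt r$, the last bound in \eqref{eq:tilt} is at most $\mu/4$. Hence $g(t)\ge N_0+\mu/2$ for $t\le2t_1$. Moreover $-s\omega'(s)\le n\omega(s)$, so
\[
\E[Ug(U)]=\frac{\E[-W\omega'(W)f(W)^2]}{\E[\omega(W)f(W)^2]}\le n .
\]
It follows that $\mu\,\E[U1_{\{U\le2t_1\}}]\le2n$.

The function $\psi$ is nonincreasing, so $\psi(t_1)t_1^n/n\le1$. For $t\ge2t_1$ we therefore have
\[
\psi(t)\le\psi(t_1)\exp\Big(-\int_{t_1}^tg\Big)\le nt_1^{-n}e^{-\mu t_1/2}e^{-N_0t/2}.
\]
Multiply by $\mu t^n$ and integrate. Using $ye^{-y/2}\le2e^{-y/4}$ and $2\,n!\le n^{n+1}$, we obtain
\[
\mu\,\E[U1_{\{U>2t_1\}}]\le n\cdot n!\Big(\frac{16b}{N_0}\Big)^{n+1}\mu t_1e^{-\mu t_1/2}\le n\Big(\frac{16nb}{N_0}\Big)^{n+1}e^{-\mu/(32b)} .
\]
Finally $n\le3r$ and $n+1\le4r$, so
\[
(16nb/N_0)^{n+1}\le(3+48rb/N_0)^{4r}=e^{\mu_r/(32b)} .
\]
The tail thus contributes at most $n$, and $\mu\,\E U\le3n$.
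\end{IEEEproof}

\section{Proof of Theorem \ref{thm:main} and Theorem \ref{thm:iine}}\label{app:main}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
We first show that three rounds of best responses bring the mean interference within $3b$ of the load.

Let $z_j$ be a best response of any user $j$ to opponents that produce $W=W_j$, with $\E W=N_0+\mu$. Compare $z_j$ with a policy in $\cS_j$, and use $x/(W+b)\le\ln(1+x/W)\le x/W$ for $0\le x\le b$. This gives $\E_{z_j}X_j\cdot\E[1/W]\ge m_j\,\E[1/(W+b)]$. With $\omega(s)=1/(s(s+b))$, the inequality reads
\begin{equation}\label{eq:boot}
\E_{z_j}X_j\ge m_j\frac{\bar s}{\bar s+b},\qquad\text{where }\bar s=\frac{\E[W\omega(W)]}{\E[\omega(W)]} .
\end{equation}
We always have $\bar s\ge N_0$. If $\mu\ge\mu_1$, then Lemma \ref{lem:weight} with $r=1$ and $f=1$ gives $\bar s\ge\mu-9b$.

Now take a best response sequence, and apply \eqref{eq:boot} to every user in each round. Leaving out one user lowers a total mean by at most $b$.
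\begin{itemize}
\item In $z(1)$, each user $j$ has mean at least $m_jN_0/(N_0+b)$. So each user faces $\mu\ge\Lambda N_0/(N_0+b)-b\ge\mu_r\ge\mu_1\ge128b$, and $\bar s\ge119b$.
\item In $z(2)$, each user $j$ has mean at least $\frac{119}{120}m_j$. The bound $\mu\ge\mu_1$ still holds, since $z(2)$ also consists of best responses. So each user faces $\bar s\ge\frac{119}{120}\Lambda-10b\ge\Lambda/2$.
\item In $z(3)$, each user $j$ has mean at least $(1-2b/\Lambda)m_j$.
\end{itemize}
Hence, in $z(3)$, every user faces a mean interference $\mu$ with
\begin{equation}\label{eq:mean}
\mu_r\le\Lambda-3b\le\mu\le\Lambda .
\end{equation}
A NE is a constant best response sequence, so \eqref{eq:mean} holds at every NE. It also holds at every profile in $\prod_j\cS_j$, where user $i$ faces $\mu=\Lambda-m_i$.

Next, let user $i$ satisfy \eqref{eq:cond}, and let $z_{-i}$ satisfy \eqref{eq:mean}. We claim that $\cB_i(z_{-i})=\cS_i$. Let $\nu\ne\nu_i^*$ be a vertex of $\cL_i$. By Lemma \ref{lem:support}(a) below, $\nu$ and $\nu_i^*$ together have at most $n_i$ positive atoms. Apply Theorem \ref{thm:quad} to these points:
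\begin{equation}\label{eq:compare}
\int\E\ln(1+x/W_i)\,d(\nu_i^*-\nu)=a_0\int x\,d(\nu_i^*-\nu)+\sum_{k=1}^{r'}a_k\int\ln(1+x/s_k)\,d(\nu_i^*-\nu).
\end{equation}
By \eqref{eq:nodes} and \eqref{eq:mean}, we have $|s_k-N_0-\Lambda|\le\Delta_r(\Lambda)$, so $s_k>\sigma_i$. Every term of the last sum is therefore positive. The first term on the right is nonnegative, because $\nu_i^*$ has the largest mean. Thus $\nu_i^*$ is strictly better than every other vertex. The throughput is linear on $\cL_i$, so the claim follows.

Applying the claim at a NE gives part 1. If all users satisfy \eqref{eq:cond}, the claim also shows that every member of $\prod_i\cS_i$ is a NE, and that $z(4)\in\prod_i\cS_i$. All these profiles give the same laws $\nu_i^*$, and hence the same throughputs. This proves part 2.

In part 3, the given law is the unique maximizer of a linear function on $\cL_i$, so it is a vertex. Use it in place of $\nu_i^*$ in \eqref{eq:compare}. Since $n_i\le2r$, we may take $a_0=0$. The remaining terms are positive by hypothesis, and the conclusion follows as before.
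\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:iine}]
For part 1, fix $i$ and choose $r$ with $n_i\le2r+1$. The load of $\{1,\dots,N\}$ tends to infinity, and $\sigma_i$ is finite. So part 1 of Theorem \ref{thm:main} applies to user $i$ for all large $N$.

For part 2, put $c=\zeta_r\sqrt b\le2\sqrt{rb}$. Solving a quadratic inequality in $\sqrt\Lambda$ shows that $\Lambda-\Delta_r(\Lambda)\ge\sigma$ whenever $\Lambda$ is at least
\[
\sigma+12rb+\frac{c^2}2+c\sqrt{\sigma+12rb+\frac{c^2}4}.
\]
This quantity is at most $\sigma+c\sqrt\sigma+(14+2\sqrt{13})rb$, and $14+2\sqrt{13}<22$. So \eqref{eq:load} implies \eqref{eq:cond} for all users, and part 2 of Theorem \ref{thm:main} applies. If $m_i\ge m$, every set of at least $N^*$ users satisfies \eqref{eq:load}. This gives the last assertion.
\end{IEEEproof}

\begin{lemma}\label{lem:support}
(a) Every vertex of $\cL_i$ has at most $K_i+1$ positive atoms. (b) There is one set of at most $K_i+1$ points that contains the positive atoms of $X_i$ under all policies in $\cS_i^2$.
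\end{lemma}

\begin{IEEEproof}
Given a feasible policy and $h,p>0$, let $\beta(h,p)$ be the probability of gain $h$, power $p$ and a nonempty queue. The array $\beta$ determines the law of $X_i$.

Let $\beta'$ be a nonnegative array with the same $K_i$ row sums $\sum_p\beta(h,p)$ and the same total power $\sum_{h,p}p\,\beta(h,p)$. Then $\beta'$ also comes from a feasible policy. Indeed, on the event $\{h>0,q>0,p>0\}$, redraw the power with probabilities proportional to $\beta'(h,\cdot)$. This preserves the average power and the joint law of $(h,q,c,1_{\{p>0\}})$. By \eqref{eq:queue}, it therefore preserves stationarity and the queue constraint.

(a) Suppose that a law has $K_i+2$ or more positive atoms. For each atom, choose one pair $(h,p)$ in the support of $\beta$ that produces it. Some nonzero perturbation of $\beta$ on these pairs respects the $K_i+1$ linear conditions above. Small multiples of it, of either sign, are feasible. They change the law, because the chosen products $hp$ are distinct. So the law is not a vertex.

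(b) Since $\cS_i^2$ is convex, it contains a policy whose array $\beta$ has support containing the supports of all the others. Suppose that two gains $h<h'$ each carry at least two positive powers. Then we can move a little average power from $h$ to $h'$ while keeping the row sums. This increases $\E X_i$, which is impossible in $\cS_i^1$.

Suppose next that one gain carries three positive powers. Then we can move mass from the outer two to the middle one while keeping the row sum and the power. This preserves $\E X_i$ and lowers $\E X_i^2$, which is impossible in $\cS_i^2$. Hence the support of $\beta$ has at most $K_i+1$ pairs.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

Lemma \ref{lem:user}, given after the proof, builds a user whose optimal law is decided by the sign of a prescribed linear form $\sum_j\delta_ju(x_j)$ in its utility $u$. It requires
\begin{equation}\label{eq:adm}
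\sum_{j=1}^n\delta_j=0,\qquad\sum_{j=3}^n|\delta_j|<\epsilon_n|\delta_1|,
\end{equation}
where $\epsilon_n>0$ depends only on $n\ge3$.

For points $b/2<x_1<\dots<x_n\le b$, consider the divided difference weights $\delta_j^0=\prod_{l\ne j}(x_j-x_l)^{-1}$. Up to a scalar, they are the only solution of $\sum_j\delta_jx_j^k=0$ for $0\le k\le n-2$. If $x_2$ approaches $x_1$ with the other points fixed, then $|\delta_1^0|\to\infty$, while $\delta_3^0,\dots,\delta_n^0$ stay bounded. For each $n$, we may therefore fix points $x_j$ for which $\delta^0$ satisfies \eqref{eq:adm}.

\begin{IEEEproof}[Proof of Theorem \ref{thm:sharp}]
The game has one special user and $J$ background users.

\emph{The background users.} Each has constant gain $b$, powers $\{0,1\}$, one arrival in every slot, $Q_i=\overline Q_i=1$ and $\overline P_i=m/b$. For every strictly increasing utility, its unique optimal law puts mass $m/b$ at $b$ and the rest at $0$. So $n_i=1$, $\sigma_i=0$ and $m_i=m$.

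When these users play invariant policies, the special user faces a variable $W$ with mean $\bar w=N_0+\mu$ and variance $V=(b-m)\mu$, where $\mu=Jm$. We let $\mu\to\infty$. All estimates below are uniform in $m\in(0,b/12]$. Put
\[
\zeta=\zeta_r,\qquad\varepsilon=\bar w^{-1/2},\qquad\tau_0=1/\bar w,\qquad\eta=\sqrt V/\bar w^2=O(\varepsilon^3).
\]

\emph{The special user.} Let $F(y)=H_r(y)/(y+\zeta)$, a monic polynomial of degree $r-1$. Define
\[
\Pi(y)=(y+\zeta-C_0\varepsilon)\big(F(y)^2+\varepsilon\big),
\]
where the constant $C_0>0$ is chosen below. We take $\mu$ so large that $(C_0+1)\varepsilon\le1$. The coefficients of $\Pi$ are then bounded independently of $C_0$.

Take $n=2r+1$ and the points $x_j$ fixed above. For $\delta$ in the $2r$-dimensional space $\{\sum_j\delta_j=0\}$, let $v=\sum_j\delta_jv_j$, with $v_j$ as in \eqref{eq:v}. The $k$th Taylor coefficient of $v$ at $0$ is $(-1)^k\sum_j\delta_jx_j^{k+1}/(k+1)$. By the Vandermonde determinant, the map from $\delta$ to the Taylor coefficients of orders $0,\dots,2r-1$ at $0$ is invertible. By continuity, the same holds at $\tau_0$ for large $\mu$, and the inverse maps converge.

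Choose $\delta$ so that the Taylor polynomial of $v$ at $\tau_0$, of degree $2r-1$, is $\eta^{2r-1}\Pi((\tau_0-\tau)/\eta)$. Its top coefficient tends to $-1$, and its other coefficients tend to $0$. Thus $\delta$ tends to a nonzero multiple of $\delta^0$, and it satisfies \eqref{eq:adm} for large $\mu$. The special user is the one that Lemma \ref{lem:user} provides for this $\delta$. It has $n_i\le2r+1$ and $m_i\ge b/12\ge m$.

By Taylor's theorem, uniformly for $\tau\in[0,1/N_0]$,
\begin{equation}\label{eq:taylor}
v(\tau)=\eta^{2r-1}\big[\Pi(y)+O(\eta y^{2r})\big],\qquad y=(\tau_0-\tau)/\eta .
\end{equation}
Write $D(s)=\sum_j\delta_j\ln(1+x_j/s)=v(1/s)/s$. The sign of $D(s)$ decides the optimal law against constant noise $s$, and the sign of $\E D(W)$ decides it in the game.

\emph{The best response in the game.} Let $\widetilde W=(W-\bar w)/\sqrt V$, and let $G$ be a standard normal variable. Every fixed cumulant of $W$ is $O(\mu)$. So the cumulants of $\widetilde W$ of order three or more are $O(\varepsilon)$, and $\E\widetilde W^k=\E G^k+O(\varepsilon)$ for each fixed $k$.

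At $\tau=1/W$, the variable $y$ equals $Y=(\bar w/W)\widetilde W$. On the event $\{W\ge\bar w/2\}$ we have $(\bar w/W)^{k+1}=1+O(\varepsilon|\widetilde W|)$. By the Chernoff bound, the complementary event has probability at most $e^{-\mu/(8b)}$, and on it both $\bar w/W$ and $|\widetilde W|$ are $O(\mu)$. Hence
\[
\E[(\bar w/W)Y^k]=\E G^k+O(\varepsilon),\qquad0\le k\le2r .
\]
Orthogonality gives $\E[(G+\zeta)F(G)^2]=\E[H_r(G)F(G)]=0$. So \eqref{eq:taylor} yields
\[
\bar w\,\eta^{1-2r}\,\E D(W)=\E\Pi(G)+O(\varepsilon)\le-C_0\varepsilon\,\E F(G)^2+O(\varepsilon).
\]
The implied constants do not depend on $C_0$. Fix $C_0$ so large that the right side is negative. By Lemma \ref{lem:user}, applied to $u(x)=\E\ln(1+x/W)$, every best response of the special user has the law $\nu^-$.

\emph{The critical noise level.} Let $y_0=-\zeta+(C_0+1)\varepsilon$. We claim that the bracket in \eqref{eq:taylor} is positive for $y_0\le y\le\tau_0/\eta$ when $\mu$ is large. Fix $y_1\ge1$, independent of $\mu$, such that $\Pi(y)\ge y^{2r-1}/2$ for $y\ge y_1$. On $[y_0,y_1]$ we have $\Pi\ge\varepsilon^2$, while the error is $O(\varepsilon^3)$. On $[y_1,\tau_0/\eta]$ the error is $O(\tau_0y^{2r-1})$, and $\tau_0\to0$. This proves the claim.

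Consequently $D(s)>0$ for all $s\ge s_0$, where
\[
s_0=\frac1{\tau_0-\eta y_0}=\frac{\bar w}{1-y_0\sqrt V/\bar w}=\bar w-\zeta\sqrt V+O(1).
\]
By Lemma \ref{lem:user}, $\nu^+$ is the unique optimal law for every constant noise $s\ge s_0$. Since the critical noise level is finite, $\nu^+$ is the invariant law of the special user. For a constant $C$, its critical noise level is at most
\begin{equation}\label{eq:sigma}
\mu-\zeta\sqrt{(b-m)\mu}+C .
\end{equation}
As $\nu^-\ne\nu^+$, no member of $\prod_i\cS_i$ is a NE.

\emph{The three assertions.} Given a large $\sigma$, take
\[
J=\big\lfloor\big(\sigma+\zeta\sqrt{(b-m)\sigma}-C\big)/m\big\rfloor .
\]
Then \eqref{eq:sigma} is at most $\sigma$. This is immediate if $\zeta=0$, and otherwise it follows from $\mu\ge\sigma$. The game has $J+1$ users, which proves part 1.

The load of this game is at least $(J+1)m$. Letting $m\to0$ gives $\Lambda_r^*(\sigma)\ge\sigma+\zeta_r\sqrt{b\sigma}-C$. The matching upper bound is \eqref{eq:load}. This proves part 2.

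For part 3, let $r=1$ and $m=b/12$. Take infinitely many background users, together with the special user built above for each large $J$. By part 1 of Theorem \ref{thm:iine}, an IINE would lie in $\prod_i\cS_i$. But such a profile is not a NE for the $J$th special user together with $J$ background users, and $J$ is arbitrarily large.
\end{IEEEproof}

\begin{lemma}\label{lem:user}
For each $n\ge3$ there is an $\epsilon_n>0$ with the following property. Let $b/2<x_1<\dots<x_n\le b$, and let $\delta$ satisfy \eqref{eq:adm}. Then there is a user with gains $\{0,x_1,\dots,x_n\}$, powers $\{0,1\}$ and $m_i\ge b/12$, and there are laws $\nu^+,\nu^-\in\cL_i$, such that:
\begin{enumerate}
\item $\nu^+-\nu^-$ is a positive multiple of the signed measure with mass $\delta_j$ at $x_j$;
\item for every strictly increasing concave $u$ with $u(0)=0$, the unique maximizer of $\int u\,d\nu$ over $\cL_i$ is $\nu^+$ if $\sum_j\delta_ju(x_j)>0$, and is $\nu^-$ if this sum is negative.
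\end{enumerate}
\end{lemma}

\begin{IEEEproof}
\emph{The user.} Take $Q_i=\overline Q_i=1$, and let one packet arrive with probability $1/2$ in each slot. Call the gains $x_1,x_2$ \emph{low} and the gains $x_3,\dots,x_n$ \emph{high}. The channel moves as follows.
\begin{itemize}
\item From a high gain, it moves to each low gain with probability $1/2$.
\item From the low gain $x_g$, $g\in\{1,2\}$, it moves to the high gain $x_j$ with probability $A_{gj}>0$, and to $0$ with probability $1-|A_g|>0$.
\item From $0$, it moves to a uniformly chosen high gain.
\end{itemize}
This chain is irreducible and aperiodic. It returns to the low gains every two or three slots. So the two low gains have the same stationary probability $\pi\ge1/6$, and the high gains have total probability $2\pi$.

Define vectors indexed by the high gains by
\[
R_{gj}=\frac{A_{gj}}2+\frac{1-|A_g|}{4(n-2)},\qquad B_g=\frac{R_g}{1-|R_g|}.
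\]
Note that $|R_g|<1/2$. With $e_g$ the unit mass at $x_g$, define the signed measure
\[
d_g=\frac{e_g-R_g}{1-|R_g|}=(1+|B_g|)e_g-B_g ,
\]
which has total mass one.

The affine map $A_g\mapsto R_g$ is invertible, since the eigenvalues of its linear part lie in $\{1/2,1/4\}$. So $A_g\mapsto B_g$ is a homeomorphism onto an open set. Fix $A_1$, depending only on $n$. If $\epsilon_n$ is small enough, we can choose $A_2$ so that
\[
B_{2j}=B_{1j}+(1+|B_1|)\,\delta_j/\delta_1\qquad(j\ge3),
\]
and so that $R_1$ and $R_2$ agree entrywise within a factor of two. Then
\begin{equation}\label{eq:dd}
d_1-d_2=(1+|B_1|)\,\delta/\delta_1 .
\end{equation}
Indeed, the two sides agree at $x_1$ and at the high gains, and both have total mass zero.

\emph{Two feasible laws.} Call a policy \emph{regular} if it admits arrivals whenever this affects the queue, never transmits when $h=0$ or $q=0$, and always transmits at a high gain when $q=1$. Under such a policy the buffer is full with probability $1/2$ at each low gain. So the probability $y_g$ of being at $x_g$ and transmitting can be any number in $[0,\pi/2]$.

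The probability of being at $x_g$ and having a full buffer in the next slot is $3\pi/4-y_g/2$. If a slot with gain $0$ intervenes, one more arrival is possible, and this quantity is replaced by $7\pi/8-y_g/4$. Multiplying by the channel transition probabilities, we see that the law of $X$ on the positive gains is
\[
\nu^0+y_1(e_1-R_1)+y_2(e_2-R_2),
\]
where $\nu^0$ does not depend on $y_1,y_2$. The average power is the total mass of this measure.

Set $\overline P_i=|\nu^0|+\pi/4$. Consider the regular policy with $y_g=\pi/(4(1-|R_g|))\le\pi/2$ that never transmits at the other low gain. It uses exactly the power $\overline P_i$, and its law $\nu^g$ equals $\nu^0+(\pi/4)d_g$ on the positive gains. Let $(\nu^+,\nu^-)$ be $(\nu^1,\nu^2)$ if $\delta_1>0$, and $(\nu^2,\nu^1)$ otherwise. Then \eqref{eq:dd} gives assertion 1. At a high gain the buffer is full with probability at least $1/2$, so $m_i\ge2\pi\cdot\frac12\cdot\frac b2\ge b/12$.

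\emph{Optimality.} Let $u$ be as in assertion 2, and suppose that $\lambda_1\ne\lambda_2$, where $\lambda_g=\int u\,d(d_g)$. Let $g$ now denote the index of the larger one, and put $\lambda=\lambda_g$. By \eqref{eq:dd}, we must show that $\nu^g$ is the unique optimal law.

For high $x_j$, monotonicity and concavity give $u(x_g)<u(x_j)<2u(x_g)$. Since $|R_g|<1/2$, it follows that $0<\lambda<u(x_g)$. Put $\tilde u=u-\lambda$, and define a positive function $\phi$ on the gains by
\[
\phi(x_j)=\tilde u(x_j)\ \ (j\ge3),\qquad\phi(0)=\frac{\sum_{j\ge3}\tilde u(x_j)}{2(n-2)},\qquad\phi(x_l)=\sum_{j\ge3}R_{lj}\tilde u(x_j)\ \ (l=1,2).
\]
Let $\Phi(h)=\frac12\E[\phi(h')\mid h]>0$. We need two comparisons.

First, $\tilde u\le\phi$, with equality exactly at $x_g$ and at the high gains. This follows from $\tilde u(0)<0$ and from $\tilde u(x_l)-\phi(x_l)=(1-|R_l|)(\lambda_l-\lambda)$ for $l=1,2$.

Second, $\Phi\le\phi$, with equality exactly at $0$ and at the low gains. The equalities follow from the definitions. At a high gain $h$, the factor-two condition on $R_1,R_2$ gives
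\[
\Phi(h)=\tfrac14\big(\phi(x_1)+\phi(x_2)\big)\le\tfrac34\phi(x_g)=\tfrac34\tilde u(x_g)<\phi(h).
\]

By \eqref{eq:queue}, $\E[q'\phi(h')\mid h,q,c,p]$ equals $2\Phi(h)$ if $(q,p)=(1,0)$. It equals $c\,\Phi(h)$ if $(q,p)$ is $(0,0)$ or $(1,1)$, and it is at most $\Phi(h)$ if $(q,p)=(0,1)$. In all four cases the two comparisons give
\[
pq\,u(h)-\lambda p+\E[q'\phi(h')\mid h,q,c,p]\ \le\ \Phi(h)+q\,\phi(h).
\]
Average this inequality under any feasible policy. By stationarity the terms in $\phi$ cancel, so
\[
\E u(X)\le\lambda\overline P_i+\E\Phi(h).
\]
The right side does not depend on the policy. By the equality cases above, the bound is attained exactly when the policy is regular, never transmits at the low gain other than $x_g$, and uses the full power $\overline P_i$. Such policies exist, and they all have the law $\nu^g$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:lp}}\label{app:lp}

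\begin{IEEEproof}
By the Vandermonde determinant, a probability law carried by $0$ and at most $d$ given positive points is determined by its first $d$ moments. All policies in $\cS_i^d$ share these moments. For $d=M_i-1$, they therefore share one law, and $\cS_i^d=\cS_i$. For $d=K_i+1\ge2$ the same conclusion holds, because $\cS_i^d\subseteq\cS_i^2$ and Lemma \ref{lem:support}(b) applies.

For the second assertion, apply Lemma \ref{lem:user} with $n=K$ and with the points and weights $\delta=\delta^0$ fixed in Appendix \ref{app:sharp}. The laws $\nu^+$ and $\nu^-$ have the same moments up to order $K-2$, and different moments of order $K-1$. So $\sum_j\delta_j^0\ln(1+x_j/s)$ has a constant nonzero sign for large $s$, and one of the two laws is $\nu_i^*$. A policy with the other law belongs to $\cS_i^{K-2}$ but not to $\cS_i$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{Lai} L. Lai and H. El Gamal, ``The water-filling game in fading multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 5, 2008.

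\bibitem{Globe} E. Altman, K. Avrachenkov, N. Bonneau, M. Debbah, R. El-Azouzi, and D. Sadoc Menasche, ``Constrained stochastic games in wireless networks,'' in \emph{Proc. IEEE GLOBECOM}, 2007.

\bibitem{Altman} E. Altman, K. Avrachenkov, N. Bonneau, M. Debbah, R. El-Azouzi, and D. Sadoc Menasche, ``Constrained cost-coupled stochastic games with independent state processes,'' \emph{Oper. Res. Lett.}, vol. 36, no. 2, 2008.

\bibitem{NS} P. Narayanan and V. Sharma, ``Stochastic games on a multiple access channel,'' arXiv:1210.7859, 2012.

\bibitem{Etesami} S. R. Etesami, ``Learning stationary Nash equilibrium policies in $n$-player stochastic games with independent chains,'' arXiv:2201.12224, 2022.

\bibitem{Qin} T. Qin and S. R. Etesami, ``Scalable and independent learning of Nash equilibrium policies in $n$-player stochastic games with unknown independent chains,'' arXiv:2312.01587, 2023.

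\bibitem{LL} J.-M. Lasry and P.-L. Lions, ``Mean field games,'' \emph{Japan. J. Math.}, vol. 2, 2007.

\bibitem{HMC} M. Huang, R. P. Malham\'e, and P. E. Caines, ``Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle,'' \emph{Commun. Inf. Syst.}, vol. 6, 2006.

\bibitem{NT} P. Narayanan and L. N. Theagarajan, ``Large player games on wireless networks,'' arXiv:1710.08800, 2017.

\bibitem{NT2} P. Narayanan and L. N. Theagarajan, ``Invariant Nash equilibrium for large player games in multiple access channels,'' in \emph{Proc. WiOpt, RAWNET workshop}, 2020.

\bibitem{KS} S. Karlin and W. J. Studden, \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.

\bibitem{Gautschi} W. Gautschi, ``Gauss-type quadrature rules for rational functions,'' in \emph{Numerical Integration IV}. Birkh\"auser, 1993.

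\bibitem{Hoeffding} W. Hoeffding, ``A class of statistics with asymptotically normal distribution,'' \emph{Ann. Math. Statist.}, vol. 19, 1948.

\bibitem{ES} B. Efron and C. Stein, ``The jackknife estimate of variance,'' \emph{Ann. Statist.}, vol. 9, 1981.

\bibitem{Lev} V. I. Levenshtein, ``Krawtchouk polynomials and universal bounds for codes and designs in Hamming spaces,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, no. 5, 1995.

\bibitem{Blackwell} D. Blackwell, ``Discrete dynamic programming,'' \emph{Ann. Math. Statist.}, vol. 33, 1962.

\end{thebibliography}

\end{document}
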